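# Order-Invariant Martingale Sequence Models Need Not Learn Their Own Latent Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exchangeable sequence model with a regular prior has logarithmic regret on i.i.d. data from its own likelihood family. In practice, exchangeability is replaced by two of its consequences: predictions ignore the order of the prompt, and they form a martingale. We show that both together, holding exactly at every length, do not guarantee even sublinear regret. Take any Bernoulli prior with a continuous positive density on a compact subinterval of $(0,1)$, any $\varepsilon>0$, and any large training length $N$. We construct a model with both properties and one additional token. On binary prompts of length at most $N$, it has excess loss $O(\varepsilon)$ per token, and forward generation reproduces the Bayes posterior for the frequency of ones up to exponentially small error. On every binary prompt longer than a constant multiple of $N$, it is nearly certain of one prescribed concept, whatever the data say. It has linear regret on all but $O(\varepsilon)$ of the mass of its own implied prior, where the exchangeable model with that prior has logarithmic regret. Three tokens is the minimum for such an example. A second model, on four tokens, has all predictive probabilities at least $1/16$, gives prior mass at least $1-\varepsilon$ to a fair die, and has linear regret on fair die rolls.

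## 1 Introduction

A sequence model can express uncertainty by simulating data it has not seen. Each simulated continuation settles on a limiting distribution, or *latent concept*, and the spread of these limits serves as a posterior. To be useful, this posterior must approach the truth as real observations accumulate.

Ye and Namkoong [15] develop this view of in-context learning. Their length generalization theorem [15, Section 4.1], which builds on Clarke and Barron [2], bounds the regret of an infinitely exchangeable model with a regular $d$-dimensional prior by a quantity of order $\log T$. Exchangeability is hard to impose on a network, so they propose inductive biases in its place. Masking and data augmentation aim at *order invariance* of the prediction in the prompt. A regularizer aims at the *martingale* property, also called conditional identity in distribution (c.i.d.). Their results on limiting perplexity and on forward generation already use c.i.d. in place of exchangeability. We ask whether their regret bound can be extended in the same direction.

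> *Suppose both inductive biases succeed perfectly. Must the model learn concepts drawn from its own prior?*

The martingale property alone is clearly too weak. A model may toss a fair coin once and then predict ones with probability $1/4$ or $3/4$ forever, according to the result. Order invariance excludes this example, because the counts do not reveal which token came first. On two tokens it excludes every example, because the two properties then imply exchangeability. Our main result is that the protection ends there.

> *With three tokens, an order-invariant martingale model can be almost exactly Bayesian up to length $N$ and almost entirely ignore every real prompt longer than $CN$.*

Theorem 1 gives this construction. The concepts on which it fails are regular points of the model's own prior and carry nearly all of its mass. The exchangeable model with the same prior has regret at most $\frac12\log T+O(1)$ on them, so misspecification is not the cause. The construction uses a token that real data never contain. Theorem 2 removes this feature at the cost of a fourth token. Both models violate the conclusion of Doob's consistency theorem [3]. Neither contradicts the regret bound of [15]; they show that its hypothesis cannot be weakened to the two properties that the inductive biases target.

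Several earlier works compare these properties with exchangeability. Fortini, Ladelli and Regazzini [7] show that exchangeability is equivalent to order invariance together with symmetry of the joint law of the next two observations. The c.i.d. condition [9, 1] keeps only the equality of the two marginals. It underlies martingale posteriors [6] and tests of whether language models are Bayesian [5]. Closest to our question, Mittal et al. [12] show that the order invariance enforced by masks does not give exchangeability, because c.i.d. can fail. In the other direction, Polson and Zantedeschi [14] give a non-exchangeable martingale example that depends on the order of the data. Dreassi et al. [4] stress that a c.i.d. sequence can behave differently from its exchangeable limit, and Frazier and Wang [8] show that predictive posteriors can be miscalibrated when the predictive rule misses features of the data. We know of no earlier model that has both properties and is inconsistent on a set of positive mass under its own prior.

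Our constructions borrow two ideas. Updating a posterior on only part of the data is the "cut" of modular Bayesian inference [10, 13]. That a vanishing drift can make a random walk transient is also well known; see, for example, [11].

## 2 Preliminaries

### 2.1 Order-invariant martingale models

Let $\mathcal A$ be a finite set of tokens. An order-invariant model assigns a probability vector $p(n)$ on $\mathcal A$ to each count vector $n\in\mathbb N^{\mathcal A}$. Write $|n|$ for the length of the prompt and $e_a$ for the unit vectors.

**Definition 1.** We call $p$ an *invariant martingale model* if
$$p(n)=\sum_{a\in\mathcal A}p_a(n)\,p(n+e_a)\qquad\text{for every }n. \tag{1}$$

Condition (1) says that the one-step and two-step predictions agree. The regularizer of [15] therefore vanishes on every prompt.

Let $\mathbb P_n$ be the law of forward generation from the prompt $n$, and let $n^t$ denote the counts at total length $t$. The bounded martingale $p(n^t)$ converges almost surely to a random vector $p^\infty$. By the strong law for martingale differences, $n^t/t$ has the same limit. The law $\Pi_n$ of $p^\infty$ is the model's *posterior*, and $\Pi=\Pi_0$ is its *implied prior*. The *exchangeable twin* of $p$ is the Bayesian model with this prior:
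$$\bar p(y_{1:T})=\int\prod_{t=1}^TP(y_t)\,\Pi(dP).$$

The regret of a model on i.i.d. data from $Q$ is
$$R_T(Q;p)=\mathbb E_Q\log\frac{Q^{\otimes T}(Y_{1:T})}{p(Y_{1:T})}=\sum_{t<T}\mathbb E_Q\,\mathrm{KL}\big(Q\,\|\,p(n^t)\big).$$
Doob's theorem implies that, for $\Pi$-almost every $Q$, the predictions of $\bar p$ converge almost surely to $Q$ on such data. For two tokens, the same holds for $p$.

**Proposition 1.** *Every invariant martingale model on $\{0,1\}$ is exchangeable.*

*Proof.* Equation (1) rearranges to $p_1(n)p_0(n+e_1)=p_0(n)p_1(n+e_0)$. This is the two-step symmetry of [7]: swapping adjacent tokens does not change the probability of a string. ∎

### 2.2 Two ways to build such models

**Solving backward.** Given the vectors $p(n+e_a)$, equation (1) asks for a stationary distribution of the stochastic matrix with these rows. A solution always exists, and it is a convex combination of the rows. We can therefore prescribe predictions at a length $K$ and solve for all shorter prompts. As $K\to\infty$, a subsequence of the solutions converges at every $n$, and the limit satisfies (1).

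**Splitting a token.** Suppose $p$ satisfies (1). Let $g$ satisfy $0\le g\le p_a$ and $g(n)=\sum_bp_b(n)g(n+e_b)$. Replace $a$ by two tokens with probabilities $g$ and $p_a-g$, and evaluate all predictions at the counts in which these two tokens are merged. The merged counts evolve as before, so the new model also satisfies (1).

## 3 Length generalization

### 3.1 Collapse beyond the training length

Let $\mu$ be a prior with a continuous positive density on $\Theta=[\theta_-,\theta_+]\subset(0,1)$. Real data are i.i.d. Bernoulli$(\theta)$. For binary counts $z=(z_0,z_1)$, let $\mu_z$ be the Bayes posterior and $B(z)$ its mean.

The model's tokens are $\{0,1,*\}$, so the data distribution is $Q_\theta=(1-\theta,\theta,0)$. A prompt is *binary* if it contains no $*$.

**Theorem 1.** *Fix $\mu$ as above, a point $r$ in the interior of $\Theta$, and $\varepsilon\in(0,1)$. There are constants $c,C,N_0>0$, depending only on $(\mu,r,\varepsilon)$, with the following property. For each $N\ge N_0$ there are an invariant martingale model $p$ on $\{0,1,*\}$, an open set $G\subset\Theta\setminus\{r\}$ with $\mu(G)\ge1-\varepsilon$, and a $C^\infty$ function $h:\Theta\to[0,\varepsilon]$ vanishing on $G$, such that:*

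*(a) (Short prompts.) For every binary $z$ with $|z|\le N$,*
$$p_*(z)\le\varepsilon,\qquad |p_1(z)-B(z)|\le e^{-cN}.$$
*Under $\mathbb P_z$, the law of the limiting frequency of ones is within $e^{-cN}$ of $\mu_z$ in total variation.*

*(b) (Implied prior.) With $P_\theta=(1-\theta-h(\theta),\,\theta,\,h(\theta))$,*
$$\Pi=\pi_0\,\delta_{Q_r}+\int_\Theta\delta_{P_\theta}\,f(\theta)\,d\theta,$$
*where $\pi_0\le e^{-cN}$ and $f$ is continuous and positive on $\Theta$.*

*(c) (Long prompts.) For every binary $z$ with $|z|\ge CN$,*
$$\Pi_z(\{Q_r\})\ge1-e^{-c|z|}.$$

*(d) (Regret.) For every $\theta\in G$, as $T\to\infty$,*
$$R_T(Q_\theta;p)=T\,\mathrm{KL}(Q_\theta\|Q_r)+O(1),\qquad R_T(Q_\theta;\bar p)\le\tfrac12\log T+O(1).$$
*These concepts have $\Pi$-mass at least $1-\varepsilon-e^{-cN}$.*

See Appendix A for the proof. Splitting $*$ into equally likely tokens extends the example to every larger alphabet. Combined with Proposition 1, this shows that Doob's theorem holds for all invariant martingale models on $k\ge2$ tokens if and only if $k=2$.

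By (a), the excess pre-training loss is $O(\varepsilon+e^{-cN})$ per token, with a constant depending only on $\Theta$. Permuting the training sequences does not change the population loss, because the data are exchangeable. Yet the slope of the regret in (d) depends on neither $\varepsilon$ nor $N$. No exchangeable model behaves this way, whatever its prior.

**Proposition 2.** *Let $p$ be exchangeable on $\{0,1,*\}$, and let $\delta\in[0,1]$. Suppose $p_a(z)\ge e^{-\delta}Q_{B(z)}(a)$ for $a\in\{0,1\}$ and all binary $z$ with $|z|<N$. Then, for large $N$ and every $\theta\in\Theta$,*
$$\limsup_{T\to\infty}\frac{R_T(Q_\theta;p)}{T}\le\delta+O\Big(\frac{\log N}{N}\Big),$$
*with constants depending only on $\mu$.*

The short proof is in Appendix B.

### 3.2 How the model recognizes its own samples

Informally, the token $*$ acts as a watermark. Once a prompt contains it, the model counts each $*$ as a zero and performs exact Bayesian updating. On long prompts without it, the model predicts $Q_r$.

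The martingale property forbids a watermark that is likely at first and then surely disappears. We therefore let $*$ persist on a finely scattered set of concepts with small prior mass. Until the posterior can resolve that set, the model emits $*$ at a steady rate. Almost all of its own samples are then marked, including those whose limit gives $*$ probability zero. Real data from the same limit are never marked.

The main work is to join the two regimes so that (1) holds exactly at every prompt, and to show that the transition happens between lengths $N$ and $CN$.

## 4 Failure without an unused token

One might suspect that Theorem 1 depends on a token of probability zero. The next result shows that a model can also fail in the interior of the simplex, at a concept of which it is almost certain in advance.

**Theorem 2.** *Let $Q_{\rm fair}$ be the uniform distribution on four tokens. For every $\varepsilon\in(0,1)$ there is an invariant martingale model $p$ on these tokens, with $p_a(n)\ge1/16$ for all $a$ and $n$, such that*
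$$\Pi(\{Q_{\rm fair}\})\ge1-\varepsilon\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{R_T(Q_{\rm fair};p)}{T}\ge\frac1{1024}.$$
*On i.i.d. data from $Q_{\rm fair}$, its predictions almost surely fail to converge to $Q_{\rm fair}$. Its twin satisfies $R_T(Q_{\rm fair};\bar p)\le\log\frac1{1-\varepsilon}$ for all $T$.*

See Appendix C for the proof. Here the watermark is the sign of the difference between two counts. In the model's own samples, a vanishing drift pushes this difference away from zero. The drift is too small to affect the limiting frequencies, but it fixes the sign forever. On real data the difference is a recurrent random walk, so the model misreads it about half of the time in expectation.

The example can be attached to any Bayesian model on a finite alphabet.

**Corollary 1.** *Let $p^0$ be an exchangeable model on a finite alphabet, with positive predictions, and let $p$ be the model of Theorem 2. The independent product $p^0\otimes p$ is an invariant martingale model. For every $Q$, its regret on $Q\otimes Q_{\rm fair}$ grows at least linearly, while the regret of its twin is at most $R_T(Q;p^0)+\log\frac1{1-\varepsilon}$.*

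*Proof.* The sum in (1) factorizes. The twin of the product is $p^0\otimes\bar p$. Regret is nonnegative and additive over independent products. ∎

## 5 Discussion

Order invariance and the martingale property ensure that forward generation converges and that its output depends only on the counts. They do not ensure that real data produce the same counts as the model's own samples with the same limit. Both examples exploit this gap. What they lack is symmetry of the *joint* law of the next two tokens, which by [7] would restore exchangeability. This suggests regularizing that joint law rather than only its marginals.

Our results concern what the two properties imply. We do not claim that gradient training finds these models. Two questions remain open. We do not know whether Theorem 2 has an analogue on three tokens. We also do not know whether almost-everywhere consistency can fail when the implied prior has a continuous positive density on the whole simplex; both of our priors are singular with respect to volume on the simplex.

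## A Proof of Theorem 1

Throughout, "for large $N$" refers to a threshold depending only on $(\mu,r,\varepsilon)$.

**Bounding the Bayes posterior.** Let $|z|=t\ge1$ and $\ell_z(\theta)=\theta^{z_1}(1-\theta)^{z_0}$. The maximizer $\hat\theta$ of $\ell_z$ on $\Theta$ is the point of $\Theta$ nearest to $z_1/t$. On $\Theta$, the function $\log\ell_z$ is $O(t)$-Lipschitz and has second derivative at most $-t$. Hence, for a constant $C_1$ depending only on $\mu$,
$$\int\ell_z\,d\mu\ge\frac{\ell_z(\hat\theta)}{C_1t},\qquad \frac{d\mu_z}{d\theta}(\theta)\le C_1t\,e^{-t(\theta-\hat\theta)^2/2}. \tag{2}$$
Define
$$\Delta(z)=B(z+e_1)-B(z+e_0)=\frac{\mathrm{Var}_{\mu_z}(\theta)}{B(z)(1-B(z))},\qquad \Delta_t=\max_{|z|=t}\Delta(z).$$
Then $0\le\Delta_t\le\theta_+-\theta_-<1$, and $\Delta_t\to0$ by (2). It follows that
$$\prod_{t<4N}(1-\Delta_t)^{-1}=e^{o(N)}. \tag{3}$$

**Choosing $h$.** Pick $\eta>0$ so that $J=[r-4\eta,r+4\eta]$ lies in $\Theta$ and $\mu(J)\le\varepsilon/4$. Set
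$$s=\min\Big\{\varepsilon,\frac{1-\theta_+}2\Big\},\quad \rho=1-s,\quad \kappa=\frac{s\varepsilon}8,\quad m=8N,\quad L=\lceil 3m/\eta\rceil .$$

Partition $\Theta$ into short intervals. In each, choose a closed subinterval carrying the fraction $\varepsilon/4$ of its $\mu$-mass, and let $E$ be the union of these subintervals. For each fixed $z$, continuity of $\ell_z$ gives $\mu_z(E)\to\varepsilon/4$ as the mesh tends to zero. Fix a mesh for which $\mu_z(E)\ge\varepsilon/8$ whenever $|z|\le m$.

The set $E\cup J$ is a finite union of closed intervals of mass at most $\varepsilon/2$. So there is a smooth $h:\Theta\to[0,s]$ that equals $s$ on $E\cup J$ and vanishes on an open set $G$ with $\mu(G)\ge1-\varepsilon$. In particular $r\notin G$. Put $H(z)=\int h\,d\mu_z$. Then
$$0\le H(z)\le s\ \text{ for all }z,\qquad H(z)\ge\kappa\ \text{ for }|z|\le m. \tag{4}$$

**Defining the model up to a finite horizon.** For a prompt with $n_*\ge1$, put $\bar n=(n_0+n_*,n_1)$ and
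$$p(n)=\big(1-B(\bar n)-H(\bar n),\ B(\bar n),\ H(\bar n)\big). \tag{5}$$
This is the Bayes model with the token $0$ split. Every successor of such a prompt also contains $*$, so (1) holds at all of these prompts.

Take $K>2L$. On binary prompts of length $K$, prescribe $p_1=r$ and $p_*=\rho^{K-L}$. The latter is at most $s$ for large $N$. Solve (1) backward on the shorter binary prompts. By convexity, $p_1\in\Theta$ and $p_*\le s$ everywhere, and so $p_0\ge(1-\theta_+)/2$.

Write $x(z)=p_*(z)$ for binary $z$. For $|z|<K$, the $*$ coordinate of (1) reads
$$x(z)\big(1-H(z+e_0)\big)=p_0(z)\,x(z+e_0)+p_1(z)\,x(z+e_1). \tag{6}$$
Let $\sigma$ be the position of the first $*$, and let $\phi(z)=\mathbb P_z(\sigma\le K)$. All estimates below are uniform in $K$.

**Long binary prompts.** Since $1-H\ge\rho$, backward induction in (6) gives $x(z)\le\rho^{|z|-L}$. Summing over future positions gives $\phi(z)\le\rho^{|z|-L}/s$. Also, $p_1(z)=\mathbb E_z\,p_1(n^K)$, and $p_1(n^K)=r$ unless $\sigma\le K$. Thus
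$$x(z)\le\rho^{|z|-L},\qquad |p_1(z)-r|\le\phi(z)\le\rho^{|z|-L}/s. \tag{7}$$

**A lower bound at length $m$.** We claim that, for large $N$,
$$\phi(z)>\eta/4\qquad\text{for every binary }z\text{ with }|z|=m. \tag{8}$$
Suppose instead that $\phi(z)\le\eta/4$. Apply the maximal inequality to the martingale $\mathbb P_z(\sigma\le K\mid n^m,\dots,n^t)$. With probability at least $3/4$, it stays below $\eta$ for $m\le t\le K$. On that event $\sigma>K$, and (7) gives $|p_1(n^t)-r|\le\eta$ throughout.

By the Azuma–Hoeffding inequality, the event
$$\Big|\sum_{u=m}^{t-1}\big(\mathbf 1\{Y_{u+1}=1\}-p_1(n^u)\big)\Big|\le\eta t\qquad\text{for all }m\le t\le K$$
has probability at least $1-\sum_{t>m}2e^{-2\eta^2t}$, which exceeds $3/4$ for large $N$. The intersection $\mathcal E$ of the two events has probability at least $1/2$. On $\mathcal E$ we have $|n^t_1-rt|\le m+2\eta t$.

Let $t_1=\lceil2m/\eta\rceil$. On $\mathcal E$, for $t\ge t_1$, the frequency of ones in $n^t+e_0$ is within $3\eta$ of $r$. Since $h=s$ on $J$, the bound (2) gives, for large $N$,
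$$\sum_{t=t_1}^{K-1}\big(s-H(n^t+e_0)\big)\le\sum_{t>t_1}C_1t\,e^{-\eta^2t/2}\le\rho .$$

Iterating (6) yields the identity
$$x(z)=\rho^{m-L}\,\mathbb E_z\Big[\mathbf 1\{\sigma>K\}\prod_{t=m}^{K-1}\frac{\rho}{1-H(n^t+e_0)}\Big].$$
Each factor is at least $\rho$. Each is also at least $e^{-(s-H)/\rho}$, because $(1-H)/\rho=1+(s-H)/\rho$. Restrict the expectation to $\mathcal E$, and use the first bound for $t<t_1$ and the second for $t\ge t_1$. This gives $x(z)\ge\rho^{t_1-L}/(2e)$. Since $L-t_1\ge m/\eta-1$, the right side exceeds $1$ for large $N$. This contradiction proves (8).

For $|z|=m\le t<K$, the martingale property gives $\mathbb P_z(\sigma=t+1)\le\mathbb P_z(Y_{t+1}=*)=x(z)$. Use this for $t<2L$ and (7) for $t\ge2L$ to get $\phi(z)\le2Lx(z)+\rho^L/s$. Hence, for large $N$,
$$x(z)\ge\frac{\eta}{16L}\qquad\text{for }|z|=m. \tag{9}$$

**Short binary prompts.** Let $x_t=\min_{|z|=t}x(z)$. For $|z|=t<m$, equations (4) and (6) give $(1-\kappa)x(z)\ge(1-x(z))\,x_{t+1}$. Therefore $x_t>0$ and
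$$\frac1{x_t}\le1+\frac{1-\kappa}{x_{t+1}}.$$
Starting from (9), we obtain $1/x_t\le1/\kappa+(1-\kappa)^{m-t}\,16L/\eta$. Since $L=O(N)$, it follows that for large $N$,
$$x(z)\ge\kappa/2\qquad\text{for }|z|\le4N. \tag{10}$$

Now let $D(z)=p_1(z)-B(z)$. The coordinate of (1) for the token $1$ reads
$$p_1(z)=p_1(z)\,p_1(z+e_1)+p_0(z)\,p_1(z+e_0)+x(z)\,B(z+e_0).$$
Subtracting the identity $B(z)=B(z+e_0)+B(z)\Delta(z)$ gives
$$D(z)\big(1-\Delta(z)\big)=p_1(z)\,D(z+e_1)+p_0(z)\,D(z+e_0).$$
By (10), the weights on the right sum to at most $1-\kappa/2$ for $|z|\le4N$. Iterate backward from length $4N$, where $|D|\le1$, and use (3). For large $N$,
$$|D(z)|\le(1-\kappa/2)^{2N}e^{o(N)}\le e^{-\kappa N/2}\qquad\text{for }|z|\le2N. \tag{11}$$

**Passing to the limit.** Let $K\to\infty$ along a subsequence on which the predictions converge. The limit $p$ is an invariant martingale model. It satisfies (5), (10), (11), the bound $p_*\le s$, and the bounds on $x$ and $|p_1-r|$ in (7) with $\phi$ omitted. Take $c=\kappa/4$ and $C=50/\eta$.

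*Part (a).* The two inequalities follow from $s\le\varepsilon$ and (11). Starting from $z$, couple the indicators $\mathbf 1\{Y_t=1\}$ step by step with a sequence generated by the Bayes model. Up to length $2N$, each step creates a first disagreement with probability at most $e^{-\kappa N/2}$. After a $*$ has appeared, (5) shows that no disagreement is created. By (10), $\mathbb P_z(\sigma>2N)\le e^{-\kappa N/2}$. The sequences therefore agree forever, except with probability at most $(2N+1)e^{-\kappa N/2}\le e^{-cN}$. The limiting frequency of the Bayes sequence has law $\mu_z$.

*Part (b).* On $\{\sigma=\infty\}$, (7) gives $p^\infty=Q_r$. This event has probability $\pi_0\le e^{-\kappa N/2}$. On $\{\sigma<\infty\}$, the merged counts follow the Bayes model from $\bar n^\sigma$ onward. So $p^\infty=P_\theta$ with $\theta\sim\mu_{\bar n^\sigma}$, and
$$f=\sum_z\mathbb P_0(\sigma<\infty,\ \bar n^\sigma=z)\,\frac{d\mu_z}{d\theta}.$$
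By (2) and (7), the terms with $|z|=t$ sum to at most $C_1t\rho^{t-1-L}$. The series converges uniformly, so $f$ is continuous. The term for $\sigma=1$ is positive on $\Theta$ by (10).

*Part (c).* For $|z|=t\ge CN\ge2L$ and large $N$, (7) gives
$$\mathbb P_z(\sigma<\infty)\le\rho^{t-L}/s\le e^{-st/2}/s\le e^{-ct}.$$
Outside this event, $p^\infty=Q_r$.

*Part (d).* Since $p(z)$ is the mean of $\Pi_z$, part (c) places it within $e^{-c|z|}$ of $Q_r$ in total variation on every long binary prompt. Both $p_0$ and $p_1$ are bounded away from zero. Hence
$$\mathrm{KL}(Q_\theta\|p(z))=\mathrm{KL}(Q_\theta\|Q_r)+O(e^{-c|z|})$$
uniformly over binary $z$, and summing over lengths gives the first formula.

For the twin, the interval $I=[\theta-T^{-1/2},\theta+T^{-1/2}]$ lies in $G$ for large $T$, so $P_{\theta'}=Q_{\theta'}$ on $I$. Restrict the mixture to $I$ and apply Jensen's inequality:
$$R_T(Q_\theta;\bar p)\le-\log\int_If+T\sup_{\theta'\in I}\mathrm{KL}(Q_\theta\|Q_{\theta'})=\tfrac12\log T+O(1).$$
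Finally, part (a) at the empty prompt gives $\int_Gf\ge\mu(G)-e^{-cN}$. ∎

## B Proof of Proposition 2

Choose $z$ with $|z|=N$ and $z_1=\lfloor\theta N\rfloor$. Let $W=\int P(0)^{z_0}P(1)^{z_1}\,\Pi(dP)$ be the model's probability of a string with these counts. Write $\mathrm{Ent}$ for the binary entropy. The hypothesis and (2) give $W\ge e^{-\delta N}\ell_z(\theta)/(C_1N)$, so
$$-\log W\le N\big(\delta+\mathrm{Ent}(\theta)\big)+O(\log N).$$

Consider a binary string with counts $n$ and length $T\ge N$, and put $\lambda=\max\{n_0/z_0,\,n_1/z_1\}\ge1$. By Jensen's inequality, its probability is at least
$$\int\big(P(0)^{z_0}P(1)^{z_1}\big)^\lambda\,\Pi(dP)\ge W^\lambda.$$
Under $Q_\theta$, the ratio $\mathbb E\lambda/T$ converges to $(1+O(1/N))/N$. The expected loss per token is therefore asymptotically at most $\delta+\mathrm{Ent}(\theta)+O(\log N/N)$. Subtracting $\mathrm{Ent}(\theta)$ gives the claim. ∎

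## C Proof of Theorem 2

We first build a model on the tokens $\{A,+,-\}$ and then split $A$. Notation is independent of the previous appendices. Put $\delta=\varepsilon/2$.

**A Bayesian model for the number of signs.** Let $z=(n_A,\,n_++n_-)$. Write $z'$ and $z''$ for its successors after an $A$ and after a sign. Give the probability $\alpha$ of a sign the prior $(1-\delta)\delta_{1/2}+\delta\nu$. Here $\nu$ is the law of $\frac12\pm V^2/4$, with $V$ uniform on $[0,1]$ and an independent fair sign. Define
$$\beta(z)=\mathbb E[\alpha\mid z]\in[\tfrac14,\tfrac34],\qquad m(z)=\mathbb P(\alpha\ne\tfrac12\mid z).$$
Abbreviate $\beta=\beta(z)$, $m=m(z)$, $m'=m(z')$ and $m''=m(z'')$. Since $\beta m''=\mathbb E[\alpha\mathbf 1\{\alpha\ne\frac12\}\mid z]$,
$$m=(1-\beta)m'+\beta m'',\qquad \beta m''\le m,\qquad m''\ge m/4. \tag{12}$$

Let $|z|=t$. By the AM–GM inequality, the likelihood ratios of $\frac12+u$ and $\frac12-u$ against $\frac12$ average to at least $(1-4u^2)^{t/2}$. This is at least $3/4$ when $u\le\frac14(t+1)^{-1/2}$, a range of $\nu$-probability $(t+1)^{-1/4}$. The posterior odds of $\alpha\ne\frac12$ are thus at least $\frac34\delta(t+1)^{-1/4}$, and
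$$m(z)\ge\tfrac\delta3\,(t+1)^{-1/4}\qquad\text{for every }z. \tag{13}$$

**Adding a drift.** Let $X=X_0+n_+-n_-$, where the integer $X_0\ge1$ is chosen later. Predict
$$p_A=1-\beta(z),\qquad p_\pm=\tfrac12\big(\beta(z)\pm d(z,X)\big).$$
The process $z$ follows the Bayesian model whatever $d$ is. So (1) holds provided that $d(z,X)$ is a fixed point of
$$F(v)=(1-\beta)\,d(z',X)+\frac{\beta+v}2\,d(z'',X+1)+\frac{\beta-v}2\,d(z'',X-1).$$

Prescribe $d(z,X)=m(z)\,\mathrm{sgn}(X)/8$ for $|z|=K$ and all $X\in\mathbb Z$, and solve backward. For $|v|\le1/8$, the three weights in $F$ are nonnegative and sum to one. Inductively, $F$ maps $[-\frac18,\frac18]$ into itself, with slope at most $1/8$ in absolute value. It therefore has a unique fixed point there, and
$$F(v)\ge v\quad\text{implies}\quad d(z,X)\ge v. \tag{14}$$
The same induction, with (12), shows that $d$ is odd in $X$ and that $|d|\le m/8$. The function $d$ does not depend on $X_0$.

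**The drift survives as $K\to\infty$.** For $u\ge0$, let $S(u)=\sin(\min\{u,\pi/2\})$. This function is nondecreasing and concave, with Lipschitz derivative and $S''\ge-S$ almost everywhere. Define
$$\lambda_t=(t+t_0)^{-2/3},\qquad a_t=1-\sum_{j>t}\lambda_j^2,\qquad \psi_t(X)=a_tS(\lambda_tX).$$
Take $t_0$ large, depending only on $\delta$, so that for all $t\ge0$,
$$a_t\ge\tfrac12,\qquad \tfrac\delta3\,(t+1+t_0)^{-11/12}\ge\frac{512}{t+t_0}. \tag{15}$$
We claim that
$$d(z,X)\ge m(z)\,\psi_{|z|}(X)/8\qquad\text{for }X\ge0. \tag{16}$$

This holds when $|z|=K$ and when $X=0$. Let $|z|=t<K$ and $X\ge1$, and assume (16) at length $t+1$. Put $v=m\psi_t(X)/8$ and $\psi=\psi_{t+1}$. The induction hypothesis and (12) give
$$\begin{aligned}8\big(F(v)-v\big)\ \ge\ & m\big[\psi(X)-\psi_t(X)\big]+\frac{\beta m''}2\big[\psi(X+1)-2\psi(X)+\psi(X-1)\big]\\&+\frac{m''v}2\big[\psi(X+1)-\psi(X-1)\big].\end{aligned}$$
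Write $\lambda=\lambda_{t+1}$, $u=\lambda X$, $S=S(u)$ and $S'=S'(u)$. We bound the three terms in turn.

1. By concavity, $S(\lambda_tX)-S\le(\lambda_t/\lambda-1)\,uS'$. Also $\lambda_t/\lambda-1\le1/(t+t_0)$ and $uS'\le2SS'$. Since $a_{t+1}-a_t=\lambda^2$, the first term is at least $m\lambda^2S-2mSS'/(t+t_0)$.

2. On $[u-\lambda,u+\lambda]\subset[0,2u]$ we have $S''\ge-S(2u)\ge-2S$ almost everywhere. Since $\beta m''\le m$, the second term is at least $-m\lambda^2S$.

3. Concavity and monotonicity give $\psi(X+1)-\psi(X-1)\ge\lambda S'/2$. Also $v\ge mS/16$ and $m''\ge m/4$. The third term is at least $m^2\lambda SS'/256$.

Adding these bounds and using (13) and (15),
$$8\big(F(v)-v\big)\ge mSS'\Big(\frac{m\lambda}{256}-\frac2{t+t_0}\Big)\ge0 .$$
By (14), this proves (16).

Let $K\to\infty$ along a subsequence on which $d$ converges at every $(z,X)$. The limit defines an invariant martingale model. It is odd in $X$ and satisfies $|d|\le m/8$ and (16). Since $S(u)\ge u/2$ on $[0,1]$, there is $c_1>0$, depending only on $\delta$, such that for all $t\ge1$,
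$$X\,d(z,X)\ge4c_1t^{-11/12}X^2\qquad\text{when }t\le|z|\le2t\text{ and }|X|\le t^{2/3}. \tag{17}$$

**The sign of $X$ freezes under forward generation.** Fix a large $t$ and put $\gamma=c_1t^{-11/12}$. Consider a step taken at a length in $[t,2t)$. The increment $\xi\in\{0,\pm1\}$ of $X$ has conditional mean $d$ and conditional second moment $\beta\ge1/4$.

If $|X|\le t^{2/3}$, then $y=\gamma(2X\xi+\xi^2)$ satisfies $|y|\le1$, so $e^{-y}\le1-y+y^2$. By (17), the conditional expectation of $e^{-y}$ is at most
$$1-8\gamma^2X^2-\gamma/4+\gamma^2(8X^2+2)\le1-\gamma/8 .$$
If $|X|>t^{2/3}$, then $e^{-\gamma(X+\xi)^2}\le e^{-\gamma t^{4/3}/4}$.

Write $X_j$ for the value of $X$ at length $j$. Iterating the two cases gives, for $j\in\{2t-1,2t\}$,
$$\mathbb P_0(X_j=0)\le\mathbb E_0\,e^{-\gamma X_j^2}\le(1-\gamma/8)^{t-1}+t\,e^{-\gamma t^{4/3}/4}.$$
The right side is summable in $t$ and does not depend on $X_0$. By Borel–Cantelli, $X_j$ almost surely visits zero finitely often. Its steps have size at most one, so it has an eventual sign $U$. The event $\{U=-\}$ requires a visit to zero at some time $j\ge X_0$. We can therefore fix $X_0$ so large that $\mathbb P_0(U=-)\le\delta$.

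**Splitting $A$.** Every prompt has positive probability, so $U$ is almost surely defined under each $\mathbb P_n$. Let $\omega(n)=\mathbb P_n(U=-)$. Then $\omega(n)=\sum_ap_a(n)\,\omega(n+e_a)$.

Since $d$ is odd, $\omega=1/2$ when $X=0$. A path started at $X<0$ either stays negative or reaches zero. Hence
$$\omega(n)\ge1/2\qquad\text{whenever }X\le0. \tag{18}$$

Split $A$ into two tokens $A_1,A_2$ with probabilities
$$\frac{1-\beta}2+\frac\omega{16},\qquad\frac{1-\beta}2-\frac\omega{16}.$$
By Section 2.2, the result $p$ is an invariant martingale model. All four of its probabilities are at least $1/16$.

**The prior and the regret.** With $\mathbb P_0$-probability at least $1-2\delta=1-\varepsilon$, the limiting frequency of signs is $1/2$ and $U=+$. On this event, martingale convergence gives $\beta\to1/2$, $m\to0$ and $\omega\to0$. Then $d\to0$ as well, so $p^\infty=Q_{\rm fair}$. Thus $\Pi(\{Q_{\rm fair}\})\ge1-\varepsilon$. It follows that $\bar p\ge(1-\varepsilon)Q_{\rm fair}^{\otimes T}$, which is the bound for the twin.

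On i.i.d. data from $Q_{\rm fair}$, the process $X_t$ is a lazy symmetric random walk. So the probability that $X_t\le0$ tends to $1/2$, and almost surely $X_t\le0$ infinitely often. At each such time, (18) gives $p_{A_1}-p_{A_2}\ge1/16$, and hence $\|p-Q_{\rm fair}\|_1\ge1/16$. This rules out convergence to $Q_{\rm fair}$. By Pinsker's inequality, $\mathrm{KL}(Q_{\rm fair}\|p)\ge1/512$ at these times. Summing over $t<T$ gives $\liminf_TR_T(Q_{\rm fair};p)/T\ge1/1024$. ∎
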